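# On the Price of Decomposing the Proximal Map of Sparse and Low-Rank Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

For some pairs of regularizers, the proximal map of the sum is the composition of the two proximal maps. We ask whether the entrywise $\ell_1$ norm and the trace norm on $n\times n$ matrices can be given this property by replacing both with nearby norms. We prove that, in either order of composition, if one norm is distorted by a factor $n^{o(1)}$, then the other must be distorted by at least $n^{1/2-o(1)}$. When the $\ell_1$ norm is the one kept, the exponent is optimal, and it is attained by replacing the trace norm with the Frobenius norm. Giving up exactness does not help either. For any two norms with distortion $n^{o(1)}$, some input and weights make the composition miss the optimal proximal objective by a factor $n^{1/2-o(1)}$, whereas the original norms lose at most $\sqrt n$ for $n\ge4$. The same bounds hold for sparsity in the standard and Walsh bases. No symmetry or computability is assumed of the replacement norms.

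## 1 Introduction

Matrices that are both sparse and of low rank are commonly estimated by adding the entrywise $\ell_1$ norm to the trace norm [1]. Each summand has an explicit proximal map: one thresholds the entries and the other the singular values [2]. A proximal gradient step, however, needs the proximal map of the sum, which is usually computed by iteration.

For several other sums no iteration is needed, because

$$\mathsf P_{f+g}=\mathsf P_f\circ\mathsf P_g. \tag{1}$$

This happens for the fused lasso [3] and for tree-structured group norms [4]. Yu [5] explained these cases by a common condition, found further ones, and suggested that (1) should inform the way regularizers are combined.

That suggestion leaves much room for design. A regularizer is a modeling choice, and we might accept any norm within a modest factor of the intended one in exchange for (1). The negative results known to us do not address this freedom. Those in [5, Theorems 2–4] identify the functions that decompose with every member of a large class. Adly et al. [6] exclude certain formulas that would be valid for all pairs. We know of no earlier lower bound, growing with the dimension, on the distance from a given pair of norms to the pairs satisfying (1).

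Our goal is to prove such a bound for sparse and low-rank regularization. Section 2 fixes the setting. In Section 3.1 we show that (1) forces each proximal map to shrink the other norm. In Section 3.2 we show that any surrogate of a norm must threshold certain vectors almost as the norm itself does. Section 3.3 sets these two facts against each other and obtains the $n^{1/2-o(1)}$ bound on the distortion. The bound also covers decompositions into any number of interleaved factors, provided they hold for all weights. Section 3.4 drops (1) and bounds the quality of the composition as an approximate minimizer.

Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm, $F^\circ$ is the dual of a norm $F$, and $\log$ is to base 2. All lower bounds are worst-case statements, meant for $n\to\infty$.

## 2 Preliminary

Let $\mathcal H$ be a finite-dimensional Euclidean space. For convex $f:\mathcal H\to\mathbb R$, write $\mathsf M_f(\mathbf y)$ for the minimum of $\frac12\|\cdot-\mathbf y\|^2+f$ and $\mathsf P_f(\mathbf y)$ for the minimizer. We use the standard facts [7] that $\mathsf P_f$ is nonexpansive, that $\nabla\mathsf M_f(\mathbf y)=\mathbf y-\mathsf P_f(\mathbf y)$, and that

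$$\mathbf z=\mathsf P_{f}(\mathbf y)\iff \mathbf y-\mathbf z\in\partial f(\mathbf z). \tag{2}$$

If $f$ is a seminorm, then $\mathsf P_{tf}(\mathbf y)=t\,\mathsf P_f(\mathbf y/t)$ for $t>0$, and

$$\mathbf v\in\partial f(\mathbf x)\iff \langle\mathbf v,\cdot\rangle\le f\ \text{ and }\ \langle\mathbf v,\mathbf x\rangle=f(\mathbf x). \tag{3}$$

The *distortion* $d(f,F)$ between two norms is the least $D$ such that $F\le cf\le DF$ for some $c>0$.

**Definition 1.** *A target pair $(F,G)$ of size $n\ge2$ is one of the following, in either order:*

- *(matrix case) the entrywise $\ell_1$ norm and the trace norm on $\mathbb R^{n\times n}$;*
- *(two-basis case) $\|\cdot\|_1$ and $\|W_n\,\cdot\|_1$ on $\mathbb R^n$, where $n$ is a power of 2 and $W_n$ is the orthogonal Walsh–Hadamard matrix.*

Our hard inputs will be functions on a vector space $\Gamma$ over $\mathbb F_2$ with $N$ elements. Give $\mathbb R^\Gamma$ the usual inner product, and expand $\mathbf h=\sum_\chi c_\chi\chi$ in the $\pm1$-valued characters of $\Gamma$. The Fourier algebra norm and its dual are

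$$\|\mathbf h\|_A=\sum_\chi|c_\chi|=\frac{\|W_N\mathbf h\|_1}{\sqrt N},\qquad \|\mathbf h\|_A^\circ=N\max_\chi|c_\chi|=\sqrt N\,\|W_N\mathbf h\|_\infty .$$

A product of characters is a character, so $\|\cdot\|_A$ is submultiplicative under pointwise products.

**Proposition 1.** *Let $(F,G)$ be a target pair of size $n\ge N$. After multiplying $F$ and $G$ by positive constants, there is a linear isometry $T:\mathbb R^\Gamma\to\mathcal H$ with*

$$F(T\mathbf h)=\|\mathbf h\|_1,\quad F^\circ(T\mathbf h)=\|\mathbf h\|_\infty,\quad G(T\mathbf h)=\|\mathbf h\|_A,\quad G^\circ(T\mathbf h)=\|\mathbf h\|_A^\circ .$$

*Proof:* First let $F$ be the $\ell_1$ norm. In the matrix case, let $T\mathbf h$ be the symmetric matrix $N^{-1/2}\big(\mathbf h(u+v)\big)_{u,v\in\Gamma}$, padded with zeros. Its entrywise $\ell_1$ and $\ell_\infty$ norms are $\sqrt N\|\mathbf h\|_1$ and $\|\mathbf h\|_\infty/\sqrt N$. Before padding, the characters are eigenvectors and the eigenvalues are the entries of $W_N\mathbf h$. So the trace and spectral norms are $\|W_N\mathbf h\|_1$ and $\|W_N\mathbf h\|_\infty$.

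In the two-basis case, let $T\mathbf h=\mathbf h\otimes\mathbf e_1$. Then $W_nT\mathbf h$ is the tensor product of $W_N\mathbf h$ with a constant unit vector, and the claim follows.

For the opposite order, replace $T$ by $TW_N$ and use $W_N^2=\mathsf{Id}$. ■

We will identify $\mathbf h$ with $T\mathbf h$. The proximal maps below need not preserve the range of $T$.

## 3 Main Results

Given a target pair $(F,G)$, we look for norms $f,g$ that satisfy (1) and have $d(f,F)$ and $d(g,G)$ small. One crude solution is always available.

**Example 1.** *By [5, Theorem 4], (1) holds for $f=\|\cdot\|$ and every norm $g$. So we may keep the $\ell_1$ norm and replace the other target by the Euclidean norm, at distortion $\sqrt n$.*

The Frobenius norm does nothing to promote low rank. Nevertheless, we will see that the exponent in Example 1 cannot be lowered.

### 3.1 A Necessary Condition

For seminorms, (1) can be restated as equality in a triangle inequality.

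**Proposition 2.** *Seminorms $f,g$ satisfy (1) iff*

$$g(\mathbf x)=g(\mathsf P_{tf}(\mathbf x))+g(\mathbf x-\mathsf P_{tf}(\mathbf x))\qquad\text{for all }\mathbf x\in\mathcal H,\ t>0. \tag{4}$$

*In particular, (1) for $(f,g)$ implies (1) for $(af,bg)$ with any $a,b>0$.*

*Proof:* ⇒: By homogeneity, (1) holds for $(sf,sg)$ with any $s>0$. Put $\mathbf z=\mathsf P_{tf}(\mathbf x)$ and $\mathbf u=(\mathbf x-\mathbf z)/t\in\partial f(\mathbf z)$. Fix $s>0$ and $\mathbf v\in\partial g(\mathbf z+s\mathbf u)$. By (2),

$$\mathsf P_{sf+sg}(\mathbf z+s\mathbf u+s\mathbf v)=\mathsf P_{sf}(\mathbf z+s\mathbf u)=\mathbf z,$$

so $\mathbf u+\mathbf v\in\partial(f+g)(\mathbf z)$. Applying (3) to $f+g$ and to $f$ gives $\langle\mathbf v,\mathbf z\rangle=g(\mathbf z)$.

Thus the linear minorant $\langle\mathbf v,\cdot\rangle$ touches $g$ at both $\mathbf z$ and $\mathbf z+s\mathbf u$, and $g$ is affine between them. Since $s$ is arbitrary, $s\mapsto g(\mathbf z+s\mathbf u)$ is affine on $[0,\infty)$. Its slope is $\lim_{s\to\infty}g(\mathbf z+s\mathbf u)/s=g(\mathbf u)$. Taking $s=t$ gives (4).

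⇐: By (3) and (4), every $\mathbf v\in\partial g(\mathbf x)$ satisfies $\langle\mathbf v,\mathsf P_f(\mathbf x)\rangle=g(\mathsf P_f(\mathbf x))$. Hence $\partial g(\mathbf x)\subseteq\partial g(\mathsf P_f(\mathbf x))$ for all $\mathbf x$, and this inclusion implies (1) by [5, Theorem 1]. ■

Condition (4) makes it easy to check two further upper bounds. Both are instances of decompositions in [4, 5].

**Example 2.** *Let $f=\|\cdot\|_1$ and $g(\mathbf x)=\sum_i(\sqrt i-\sqrt{i-1})\,|x|_{[i]}$, where $|x|_{[i]}$ is the $i$-th largest magnitude. Soft-thresholding and its remainder both preserve the order of the magnitudes, so (4) holds. Decomposing $|\mathbf x|$ into level sets gives $g\ge\|\cdot\|$, and Cauchy–Schwarz gives $g\le\sqrt{1+\ln\dim\mathcal H}\,\|\cdot\|$. So the $\ell_1$ norm can also be kept as the outer function, with the other target distorted by $O(\sqrt{n\log n})$.*

**Example 3.** *In the two-basis case with $n=s^3$, view $\mathbf x$ as an $s\times s^2$ matrix $X$, so that $W_n\mathbf x$ becomes $W_sXW_{s^2}$. Let $f$ be the sum of the Euclidean norms of the rows, and let $g(X)=\|XW_{s^2}\|_1$. Since $\mathsf P_{tf}$ multiplies each row by a number in $[0,1]$, (4) holds. Both distortions are at most $n^{1/3}$.*

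Our lower bound uses only the following consequence of (4).

**Definition 2.** *Seminorms $f,g$ are compatible if $g(\mathsf P_{tf}(\mathbf x))\le g(\mathbf x)$ for all $\mathbf x$ and all $t>0$.*

A shrinkage condition of this kind was used by Martins et al. [8] to justify composing proximal maps in online algorithms. Unlike (1), it does not depend on the order. This is an instance of a classical principle for monotone operators [9, Chapter IV], and we include a short proof.

**Proposition 3.** *If $f,g$ are compatible, then so are $g,f$.*

*Proof:* Fix $r>0$. The map $\mathsf P_{tf}$ is nonexpansive and does not increase $g$. Using $\mathsf P_{tf}(\mathsf P_{rg}(\mathbf y))$ as a candidate minimizer therefore gives $\mathsf M_{rg}(\mathsf P_{tf}(\mathbf y))\le\mathsf M_{rg}(\mathbf y)$. For $\mathbf u\in\partial f(\mathbf x)$ and $\mathbf y=\mathbf x+t\mathbf u$, this reads $\mathsf M_{rg}(\mathbf x)\le\mathsf M_{rg}(\mathbf x+t\mathbf u)$. Differentiating at $t=0$,

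$$\langle\mathbf x-\mathsf P_{rg}(\mathbf x),\mathbf u\rangle\ge0\qquad\text{for all }\mathbf x,\ \mathbf u\in\partial f(\mathbf x),\ r>0. \tag{5}$$

Now let $\mathbf z=\mathsf P_{sg}(\mathbf y)$ and $\mathbf v=(\mathbf y-\mathbf z)/s$. For $0<r<s$ we have $\mathsf P_{rg}(\mathbf z+r\mathbf v)=\mathbf z$. By (5), every subgradient of $f$ at $\mathbf z+r\mathbf v$ has nonnegative inner product with $\mathbf v$. Hence $f(\mathbf y)\ge f(\mathbf z+r\mathbf v)$. Let $r\to0$. ■

**Corollary 1.** *Seminorms $f,g$ are compatible in each of the following cases:*

*i). they satisfy (1), in either order;*

*ii). both are nonnegative combinations of seminorms $h_1,\dots,h_r$ such that $\mathsf P_{\sum_ic_ih_i}=\mathsf P_{c_1h_1}\circ\cdots\circ\mathsf P_{c_rh_r}$ for all $c_1,\dots,c_r\ge0$.*

*Proof:* Case i) follows from Propositions 2 and 3. In case ii), setting all but two weights to zero shows that $\mathsf P_{th_i}$ does not increase $h_j$ for $i\ne j$. The same is true for $i=j$ by the definition of the proximal map. Finally, $\mathsf P_{tf}$ is a composition of such maps. ■

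### 3.2 Thresholding by a Surrogate

We know nothing about a surrogate except its distortion. This is enough to locate its proximal map on inputs whose large and small parts are well separated.

**Proposition 4.** *Let $F\le f\le DF$ be norms, let $\mathbf z\perp\mathbf w$, and let $t>0$ satisfy $t\ge F^\circ(\mathbf w)$. Then*

$$\|\mathsf P_{tf}(\mathbf z+\mathbf w)-\mathbf z\|^2\le tD\,F(\mathbf z).$$

*Proof:* Put $\mathbf z'=\mathsf P_{tf}(\mathbf z+\mathbf w)$. By (2), $\langle\mathbf z+\mathbf w-\mathbf z',\mathbf z-\mathbf z'\rangle\le tf(\mathbf z)-tf(\mathbf z')$. Therefore

$$\|\mathbf z-\mathbf z'\|^2\le tf(\mathbf z)+\langle\mathbf w,\mathbf z'\rangle-tf(\mathbf z')\le tf(\mathbf z)\le tD\,F(\mathbf z).\qquad ■$$

Both lower bounds now follow one plan. We construct $\mathbf x=\mathbf z+\mathbf w$ with $G(\mathbf x)$ and $F^\circ(\mathbf w)$ small. We also construct a probe $\mathbf p$ that correlates well with $\mathbf z$ and has $G^\circ(\mathbf p)$ small. The probe certifies that $G$ is large on a whole Euclidean ball around $\mathbf z$. Proposition 4 sends $\mathbf x$ into that ball.

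### 3.3 Exact Decomposition

**Theorem 1.** *Let $(F,G)$ be a target pair of size $n$, and let $f,g$ be compatible norms. Put $D=d(f,F)$ and $D'=d(g,G)$. Then*

$$\sqrt{2\log D}+2\sqrt{\log D'}\ \ge\ \sqrt{\log n}-12, \tag{6}$$

*and the same holds with $D$ and $D'$ exchanged.*

**Remark 1.** *It is classical that non-analytic pointwise maps can blow up the Fourier algebra norm [10]. Here the blow-up must be quantitative and must survive an unknown perturbation. We use functions of the rank of a matrix over a finite field, whose Fourier analysis goes back to Delsarte [11]. Annihilating unwanted levels by a polynomial with small coefficients is a device in the spirit of Méla [12].*

*Proof:* The last assertion follows from (6) and Proposition 3, since $(G,F)$ is also a target pair. To prove (6), put

$$q=16,\qquad J=\Big\lceil\sqrt{2\log_qD}\Big\rceil+1,\qquad k=\Big\lceil\sqrt{\log_qD'}\Big\rceil+1,\qquad m=J+2k .$$

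These choices give

$$Dq^{-J(J+1)/2}\le\tfrac1{16},\qquad D'q^{-k^2}\le\tfrac1{16}. \tag{7}$$

It suffices to prove $n<q^{m^2}$, for then $\sqrt{\log n}<2m\le\sqrt{2\log D}+2\sqrt{\log D'}+12$. Suppose instead that $n\ge q^{m^2}$. Apply Proposition 1 with $\Gamma=\mathbb F_q^{m\times m}$. Rescaling $f$ and $g$ preserves compatibility, so we may assume $F\le f\le DF$ and $G\le g\le D'G$.

*Counting.* Fix a nontrivial additive character $\psi:\mathbb F_q\to\{\pm1\}$. The characters of $\Gamma$ are $\chi_Y(X)=\psi(\sum_{i,j}X_{ij}Y_{ij})$ for $Y\in\Gamma$. Put

$$\eta=\prod_{j\ge1}(1-q^{-j})>0.93,\qquad \sigma=\sum_{d\ge1}q^{-d^2}<0.063,\qquad V=q^{k(2m-k)}.$$

The number of matrices of rank $i$ is $N_i=\prod_{j=0}^{i-1}(q^m-q^j)^2/(q^i-q^j)$, so

$$\eta^2q^{i(2m-i)}\le N_i\le\eta^{-1}q^{i(2m-i)}. \tag{8}$$

Similarly, the number of $k$-dimensional subspaces of $\mathbb F_q^{k+d}$ is $\prod_{j=0}^{k-1}(q^{k+d}-q^j)/(q^k-q^j)\le\eta^{-1}q^{kd}$.

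*The input.* Define

$$\mathbf x(X)=\prod_{j=1}^J\big(q^{\,k-\operatorname{rank}X}-q^{-j}\big).$$

The function $q^{-\operatorname{rank}X}$ is the average of the characters $X\mapsto\psi(u^\top Xv)$ over $u,v\in\mathbb F_q^m$. Its $A$-norm is therefore at most 1, and submultiplicativity gives

$$G(\mathbf x)\le\prod_{j=1}^J(q^k+q^{-j})\le\eta^{-1}q^{kJ}. \tag{9}$$

Let $\mathbf z$ agree with $\mathbf x$ on matrices of rank at most $k$ and vanish elsewhere. Let $\mathbf w=\mathbf x-\mathbf z$, so that $\mathbf z\perp\mathbf w$. At ranks $k+1,\dots,k+J$, one factor of $\mathbf x$ is zero. At higher ranks, the $j$-th factor has modulus at most $q^{-j}$. Hence

$$F^\circ(\mathbf w)\le t:=q^{-J(J+1)/2}.$$

At rank $k-d$, with $0\le d\le k$, the value of $\mathbf z$ lies in $[\eta q^{dJ},q^{dJ}]$. By (8), $N_{k-d}\le\eta^{-1}Vq^{-2d(m-k)-d^2}$. Since $J\le m-k$,

$$\max\{F(\mathbf z),\|\mathbf z\|^2\}\le\sum_{d=0}^kq^{2dJ}N_{k-d}\le\eta^{-1}(1+\sigma)V\le1.15\,V. \tag{10}$$

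*The probe.* Let $\tilde{\mathbf p}(X)$ count the $k$-dimensional subspaces $U\subseteq\mathbb F_q^m$ that contain all rows of $X$. It is nonnegative and equals 1 at rank $k$. As $\mathbf z\ge0$,

$$\langle\tilde{\mathbf p},\mathbf z\rangle\ge\eta N_k\ge\eta^3V\ge0.804\,V.$$

For fixed $U$, the matrices with rows in $U$ form a subgroup. Its indicator is the average of $\chi_Y$ over the $q^{m(m-k)}$ matrices $Y$ with $U\subseteq\ker Y$. Summing over $U$,

$$\tilde{\mathbf p}=q^{-m(m-k)}\sum_Y\#\{U\subseteq\ker Y:\dim U=k\}\,\chi_Y=\sum_{d=0}^{m-k}\mathbf p_d,$$

where $\mathbf p_d$ collects the terms with $\dim\ker Y=k+d$. These parts are orthogonal. From $\|\chi_Y\|^2=q^{m^2}$ and (8),

$$\|\mathbf p_d\|^2\le q^{m^2-2m(m-k)}\cdot\eta^{-2}q^{2kd}\cdot\eta^{-1}q^{m^2-(k+d)^2}=\eta^{-3}q^{-d^2}V.$$

Take $\mathbf p=\mathbf p_0$. Then $\|\tilde{\mathbf p}-\mathbf p\|\le\sqrt{\eta^{-3}\sigma V}\le0.28\sqrt V$. Also, every nonzero Fourier coefficient of $\mathbf p$ equals $q^{-m(m-k)}$. Together with (8) and (10), this gives

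$$\langle\mathbf p,\mathbf z\rangle\ge(0.804-0.28\sqrt{1.15})V>\tfrac12V,\qquad \|\mathbf p\|^2\le\eta^{-1}V,\qquad G^\circ(\mathbf p)=q^{mk}. \tag{11}$$

*The contradiction.* Let $\mathbf z'=\mathsf P_{tf}(\mathbf x)$. Proposition 4 and (10) give $\|\mathbf z'-\mathbf z\|^2\le1.15\,tDV$. Compatibility and (9) give

$$G(\mathbf z')\le g(\mathbf z')\le g(\mathbf x)\le\eta^{-1}D'q^{kJ}.$$

Note that $\eta^{-1}\le1.15$ and $q^{mk+kJ}=Vq^{-k^2}$. By (11) and (7),

$$\tfrac12V<\langle\mathbf p,\mathbf z\rangle\le\|\mathbf p\|\,\|\mathbf z-\mathbf z'\|+G^\circ(\mathbf p)\,G(\mathbf z')\le1.15\,V\big(\sqrt{tD}+D'q^{-k^2}\big)<0.36\,V,$$

which is impossible. ■

Combining Theorem 1 with Corollary 1 answers our question.

**Corollary 2.** *Suppose the two norms of a target pair of size $n$ are replaced by norms that decompose as in Corollary 1 i) or ii). As $n\to\infty$:*

*i). if one distortion is $n^{o(1)}$, then the other is at least $n^{1/2-o(1)}$;*

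*ii). the larger distortion is always at least $n^{\theta-o(1)}$, where $\theta=(2+\sqrt2)^{-2}>0.085$.*

*Proof:* For i), apply (6) with the small distortion in the role of $D'$. For ii), bound both $D$ and $D'$ by their maximum. ■

**Remark 2.** *In the matrix case with the $\ell_1$ norm kept, Examples 1 and 2 show that the exponent $1/2$ is optimal for each order of composition. In the two-basis case it is optimal whichever norm is kept, because $W_n$ exchanges the two. Example 3 shows that some hypothesis on the smaller distortion is needed in i). We have not optimized the constant 12, and (6) is informative only for very large $n$.*

### 3.4 Approximate Decomposition

One could also use the composition when (1) fails, hoping that it nearly solves the proximal problem. For norms $f,g$, define its approximation ratio

$$\rho(f,g)=\sup_{\mathbf y\ne\mathbf 0,\ a,b>0}\frac{\frac12\|\mathbf z-\mathbf y\|^2+af(\mathbf z)+bg(\mathbf z)}{\mathsf M_{af+bg}(\mathbf y)},\qquad\text{where }\mathbf z=\mathsf P_{af}(\mathsf P_{bg}(\mathbf y)).$$

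Thus $\rho\ge1$, with equality iff (1) holds. We first bound the ratio for the unmodified norms.

**Proposition 5.** *Every target pair of size $n\ge4$ has $\rho(F,G)\le\sqrt n$.*

*Proof:* We claim that $G(\mathsf P_{aF}(\mathbf x))\le\sqrt n\,G(\mathbf x)$. Unless $G$ is the entrywise norm on matrices, we have $\|\cdot\|\le G\le\sqrt n\|\cdot\|$, and the claim follows from $\|\mathsf P_{aF}(\mathbf x)\|\le\|\mathbf x\|$. In the remaining case, $\mathsf P_{aF}$ shrinks the singular values [2], so it multiplies $\mathbf x$ on the right by a contraction. No row grows in Euclidean norm, and the claim follows row by row.

Now put $\mathbf x=\mathsf P_{bG}(\mathbf y)$, $\mathbf z=\mathsf P_{aF}(\mathbf x)$ and $\mathbf z^*=\mathsf P_{aF+bG}(\mathbf y)$. Strong convexity of the problem defining $\mathbf x$, followed by optimality of $\mathbf z$, yields

$$\begin{aligned}\mathsf M_{aF+bG}(\mathbf y)&\ge\tfrac12\|\mathbf x-\mathbf y\|^2+bG(\mathbf x)+\tfrac12\|\mathbf z^*-\mathbf x\|^2+aF(\mathbf z^*)\\&\ge\tfrac12\|\mathbf x-\mathbf y\|^2+bG(\mathbf x)+\tfrac12\|\mathbf z-\mathbf x\|^2+aF(\mathbf z).\end{aligned}$$

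By the claim, the objective at $\mathbf z$ is at most $\max\{2,\sqrt n\}$ times the last line. ■

The next theorem shows that no redesign with subpolynomial distortion improves this exponent, in either order.

**Theorem 2.** *Let $(F,G)$ be a target pair of size $n$, and let $f,g$ be arbitrary norms. Put $D=d(f,F)$ and $D'=d(g,G)$. Then*

$$\rho(f,g)\ \ge\ \frac{\sqrt n}{D'}\cdot2^{-6\sqrt{\log n\,\cdot\,\log(256D\log n)}}. \tag{12}$$

*In particular, $\rho(f,g)\ge n^{1/2-o(1)}$ whenever $D,D'\le n^{o(1)}$.*

**Remark 3.** *Our input is a polynomial analogue of the integer inner product function of Chattopadhyay et al. [13]. Cheung et al. [14] used such functions to separate the factorization norm from randomized communication complexity. From this line of work we borrow the idea that a zero test with a cheap randomized version can have a large norm. The probe below makes the norm large on a neighborhood as well.*

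*Proof:* Let $q$ be the least power of 2 with $q\ge128D\log n$, and let $m=\lfloor\sqrt{\log n/(2\log q)}\rfloor$. Then $128mD\le q\le256D\log n$. If $m=0$, the right side of (12) is below 1, so assume $m\ge1$.

Let $\Gamma$ consist of all tuples $(\alpha_1,\beta_1,\dots,\alpha_m,\beta_m)$ of polynomials in $\mathbb F_q[\xi]$ of degree less than $m$. It has $N=q^{2m^2}\le n$ elements. Apply Proposition 1, and rescale so that $F\le f\le DF$ and $G\le g\le D'G$. This leaves $\rho$ unchanged.

*The input.* To each tuple associate the polynomial $R=\sum_i\alpha_i\beta_i$. It lies in the space of polynomials of degree at most $2m-2$, which has $Q=q^{2m-1}$ elements. Define three functions on $\Gamma$:

$$\mathbf x=\frac{\#\{\tau\in\mathbb F_q:R(\tau)=0\}}{q},\qquad \mathbf z=\mathbf 1_{\{R=0\}},\qquad \mathbf w=\mathbf x-\mathbf z.$$

The supports of $\mathbf z$ and $\mathbf w$ are disjoint. A nonzero $R$ has fewer than $2m$ roots, so $F^\circ(\mathbf w)\le2m/q$. Put $V=F(\mathbf z)=\|\mathbf z\|^2$.

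Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. For each of the $Q$ linear functionals $\lambda$ on the space of polynomials above, put $\boldsymbol\phi_\lambda=\psi(\lambda(R))\in\mathbb R^\Gamma$. In terms of coefficient vectors,

$$\lambda(R)=\sum_i\alpha_i^\top H_\lambda\beta_i,\qquad H_\lambda=\big(\lambda(\xi^{j+l})\big)_{0\le j,l<m}.$$

Let $r=\operatorname{rank}H_\lambda$. After an invertible linear change of variables, $\boldsymbol\phi_\lambda$ is a product of $rm$ copies of $(u,v)\mapsto\psi(uv)$ in separate variables. That function on $\mathbb F_q^2$ has mean $1/q$, and its $q^2$ Fourier coefficients all equal $\pm1/q$. Therefore $\boldsymbol\phi_\lambda$ has positive mean, and

$$G(\boldsymbol\phi_\lambda)=q^{rm},\qquad G^\circ(\boldsymbol\phi_\lambda)=Nq^{-rm}. \tag{13}$$

The input $\mathbf x$ is the average of $\psi(cR(\tau))$ over $c,\tau\in\mathbb F_q$. The corresponding matrices $(c\tau^{j+l})$ have rank at most 1, so $G(\mathbf x)\le q^m$.

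Likewise, $\mathbf z=Q^{-1}\sum_\lambda\boldsymbol\phi_\lambda$. All means are positive and $\boldsymbol\phi_0\equiv1$, so $V\ge N/Q$.

*The probe.* Keep only the terms of full rank:

$$\mathbf p=Q^{-1}\sum_{\lambda:\ \det H_\lambda\ne0}\boldsymbol\phi_\lambda .$$

The determinant is a polynomial of degree $m$ in the coordinates of $\lambda$. It is nonzero, because $H_\lambda$ can be the anti-diagonal permutation matrix. By the Schwartz–Zippel lemma it vanishes for at most a fraction $m/q\le\frac12$ of all $\lambda$. We obtain

$$\langle\mathbf p,\mathbf z\rangle\ge\tfrac12V,\qquad\|\mathbf p\|^2\le V,\qquad G^\circ(\mathbf p)\le\sqrt N. \tag{14}$$

The first bound holds because every $\boldsymbol\phi_\lambda$ equals 1 on the support of $\mathbf z$. The second holds because $\boldsymbol\phi_\lambda\boldsymbol\phi_\mu=\boldsymbol\phi_{\lambda+\mu}$ has positive mean, so dropping terms from $\mathbf z$ cannot increase its Euclidean norm. The third is (13) with $r=m$.

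*The ratio.* Take the weights $a=2m/q$ and $b=V/(64D'q^m)$, and put $\mathbf z'=\mathsf P_{af}(\mathsf P_{bg}(\mathbf x))$. Apply Proposition 4 to $g$ with the splitting $\mathbf x+\mathbf 0$, and to $f$ with the splitting $\mathbf z+\mathbf w$:

$$\|\mathsf P_{bg}(\mathbf x)-\mathbf x\|^2\le bD'q^m=\frac V{64},\qquad\|\mathsf P_{af}(\mathbf x)-\mathbf z\|^2\le aDV\le\frac V{64}.$$

Since $\mathsf P_{af}$ is nonexpansive, $\|\mathbf z'-\mathbf z\|\le\sqrt V/4$. By (14), $\langle\mathbf p,\mathbf z'\rangle\ge V/4$, and hence $g(\mathbf z')\ge G(\mathbf z')\ge V/(4\sqrt N)$.

On the other hand, the candidate $\mathbf 0$ shows that $\mathsf M_{af+bg}(\mathbf x)\le\frac12\|\mathbf x\|^2\le N/2$. Using $V\ge N/Q$ and $q^2\ge128$,

$$\rho(f,g)\ge\frac{b\,g(\mathbf z')}{N/2}\ge\frac{V^2}{128D'q^mN^{3/2}}\ge\frac{\sqrt N}{D'q^{5m}}.$$

Finally, $n<q^{2(m+1)^2}$ gives $\sqrt N\ge\sqrt n\,q^{-3m}$. Thus $\rho(f,g)\ge\sqrt n\,q^{-8m}/D'$, and $8m\log q\le6\sqrt{\log n\log q}$ yields (12). ■

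## 4 Conclusion

We asked whether sparse and low-rank regularization can be redesigned so that its proximal map decomposes. Among norms, and with the $\ell_1$ norm kept within $n^{o(1)}$, no decomposable design approximates the trace norm with a better exponent than the Frobenius norm does. With both norms kept within $n^{o(1)}$, the best possible approximation ratio of the composition is $n^{1/2-o(1)}$, in either order.

Two exponents remain undetermined. If the trace norm is the one kept, the least distortion of the entrywise norm lies between $n^{1/2-o(1)}$ and $n$. If the larger of the two distortions is minimized, its exponent lies between $0.085$ and $1/2$ for matrices, and between $0.085$ and $1/3$ for two bases.

## References

[1] Emile Richard, Pierre-André Savalle, and Nicolas Vayatis. Estimation of simultaneously sparse and low rank matrices. In *ICML*, 2012.

[2] Jian-Feng Cai, Emmanuel J. Candès, and Zuowei Shen. A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization*, 20(4):1956–1982, 2010.

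[3] Jerome Friedman, Trevor Hastie, Holger Höfling, and Robert Tibshirani. Pathwise coordinate optimization. *The Annals of Applied Statistics*, 1(2):302–332, 2007.

[4] Rodolphe Jenatton, Julien Mairal, Guillaume Obozinski, and Francis Bach. Proximal methods for hierarchical sparse coding. *Journal of Machine Learning Research*, 12:2297–2334, 2011.

[5] Yaoliang Yu. On decomposing the proximal map. In *NIPS*, 2013.

[6] Samir Adly, Loïc Bourdin, and Fabien Caubet. On a decomposition formula for the proximal operator of the sum of two convex functions. arXiv:1707.08509.

[7] Jean J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[8] André F. T. Martins, Noah A. Smith, Eric P. Xing, Pedro M. Q. Aguiar, and Mário A. T. Figueiredo. Online learning of structured predictors with multiple kernels. In *AISTATS*, 2011.

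[9] Haïm Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[10] Henry Helson, Jean-Pierre Kahane, Yitzhak Katznelson, and Walter Rudin. The functions which operate on Fourier transforms. *Acta Mathematica*, 102:135–157, 1959.

[11] Philippe Delsarte. Bilinear forms over a finite field, with applications to coding theory. *Journal of Combinatorial Theory, Series A*, 25:226–241, 1978.

[12] Jean-François Méla. Mesures ε-idempotentes de norme bornée. *Studia Mathematica*, 72:131–149, 1982.

[13] Arkadev Chattopadhyay, Shachar Lovett, and Marc Vinyals. Equality alone does not simulate randomness. In *Computational Complexity Conference*, 2019.

[14] Tsun-Ming Cheung, Hamed Hatami, Kaave Hosseini, and Morgan Shirley. Separation of the factorization norm and randomized communication complexity. In *Computational Complexity Conference*, 2023.
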